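# OVER-PARAMETERIZATION LETS SGD ON 3-LAYER RELU NETWORKS LEARN EVERY 2-LAYER NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Capacity bounds can explain why extra width does no harm, but they do not show that training benefits from it. This paper proves such a benefit for three-layer ReLU networks. We analyze minibatch SGD with momentum and a penalty on the distance from a Gaussian initialization. If the second hidden layer is wide enough, the test loss comes within $\epsilon$ of that of the best two-layer network of norm $B$ after $\mathrm{poly}(B/\epsilon)$ steps and samples. The labels are arbitrary, and the inputs need only be well separated. No noise is added to the weights and no unit is reset. The width is exponential, which is unavoidable under a standard hardness assumption.

## 1 INTRODUCTION AND RELATED WORK

Wider networks often have lower test error. Neyshabur et al. (2018) related this to the distance that the weights travel from initialization, and Singh et al. (2024) observed that the same distances shrink with width in three-layer networks. Both works study the Rademacher complexity of a class that contains the trained network. This leaves open whether width helps SGD to *find* a network that generalizes.

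Existing general answers each give something up. Kernel analyses cover SGD itself, but cannot learn all two-layer networks from polynomially many samples. Mean-field analyses cover all two-layer networks, but assume that training converges, have exponentially slow rates, or change the dynamics. The closest result, by Wei et al. (2019), obtains a polynomial rate for an infinite-width flow into which new random units are continually injected.

We show that a wide three-layer network needs no injection. Some units of its second hidden layer have been inactive on every example so far, and are therefore still at their initial values. Each new minibatch wakes a few of them, and these include a good approximation to whichever unit is currently most useful. To our knowledge, this gives the first guarantee for SGD from Gaussian initialization that covers all norm-bounded two-layer networks with polynomially many steps and samples. Appendix A.3 gives a fuller comparison.

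## 2 GENERALIZATION OF THREE-LAYER RELU NETWORKS

We consider fully connected networks with scalar output,

$$f(x)=w^\top[V[Ux]_+]_+,\qquad U\in\mathbb R^{h_1\times d},\quad V\in\mathbb R^{h_2\times h_1},\quad w\in\mathbb R^{h_2}.$$

Write $n=h_1$ and $\theta=(V,w)$. Parameters carry the Euclidean (Frobenius) norm. Examples $(x,y)$ are drawn from a distribution $\mathcal D$ with $\|x\|=1$.

The loss $\ell(\cdot,y)$ is nonnegative and convex, with $\ell(0,y)\le1$. Its derivative $\ell'$ is 1-Lipschitz and satisfies $|\ell'|\le1$. The logistic loss is an example. The test loss is $L(f)=\mathbb E\,\ell(f(x),y)$.

We call $\mathcal D$ **$\rho$-separated** if two independent inputs satisfy

$$\Pr\big(|x\cdot x'|>1-\rho\big)\le n^{-100}.$$

Uniform inputs on the sphere or the normalized hypercube are $\frac12$-separated when $d\ge C\log n$. Corollary 1 removes the assumption.

### 2.1 Training Procedure

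The entries of $U_0$ are $\mathcal N(0,2/n)$ and those of $V_0,w_0$ are $\mathcal N(0,1/h_2)$, all independent. Let $\ell_t$ be the average loss of the current network $f_t$ on a fresh batch of $N$ examples. The ReLU has derivative $0$ at $0$. Starting from rest, we run

$$\begin{aligned}
\theta_{t+1}&=\theta_t+(1-\alpha)(\theta_t-\theta_{t-1})-\alpha^2\big(\nabla_\theta\ell_t+\lambda(\theta_t-\theta_0)\big),\\
U_{t+1}&=U_t+(1-\alpha)(U_t-U_{t-1})-\alpha^2\big(\nu\nabla_U\ell_t+\lambda(U_t-U_0)\big)
\end{aligned}\tag{1}$$

for $T$ steps, with

$$\alpha=n^{-30},\qquad\lambda=n^{-3},\qquad N=\lceil n^{1/10}\rceil,\qquad T=n^{41},\qquad 0\le\nu\le\alpha^4 .$$

For $\nu>0$, this is a rescaling of momentum SGD with a single learning rate for all layers (Appendix A.2). None of these settings depends on $h_2$ or $d$.

### 2.2 Generalization Bound

Let $\mathcal H$ be the kernel space of the first layer. It consists of the functions $g(x)=\sqrt2\,\mathbb E_{u\sim\mathcal N(0,I)}A(u)[u\cdot x]_+$, with $\|g\|_{\mathcal H}^2=\min\mathbb EA(u)^2$. We compare SGD with the finite sums

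$$\mathcal F_B=\Big\{\sum_ja_j[g_j(x)]_+\ \Big|\ \sum_j|a_j|\,\|g_j\|_{\mathcal H}\le B\Big\}.$$

The function $u\cdot x+b$ has $\mathcal H$-norm at most $\sqrt2\|u\|+\sqrt\pi|b|$. Hence these classes contain all two-layer ReLU networks.

Let $\phi(x)=[U_0x]_+$ and let $R_t(x,y)=-\ell'(f_t(x),y)$ be the residual. The largest correlation of a possible second-layer unit with the residual is

$$\Gamma_t=\max_{\|v\|=1}\big|\mathbb E\,R_t\,[v\cdot\phi(x)]_+\big|.$$

Divide training into $n^9$ windows of $K=n^{32}$ steps. A window is **quiet** if the sum of $\|\theta_{t+1}-\theta_t\|$ over it is at most $n^{-3}$. The main lemma says that SGD cannot stall while a useful unit exists. The theorem follows from it, and both are proved in the Appendix.

**Lemma 1.** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $\gamma=n^{-c}$ and $h_2\ge e^{n^2}$, and let $\mathcal D$ be $\gamma$-separated. With probability at least $1-1/n$, we have $\Gamma_t\le2\gamma$ throughout every quiet window.*

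**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $B\ge1$, $\epsilon,\rho\in(0,\frac12]$ and $n\ge(B/\epsilon\rho)^C$, and let $\mathcal D$ be $\rho$-separated. For every $h_2\ge e^{n^2}$, with probability at least $1-\epsilon$,*

$$L(f_T)\le\inf_{f\in\mathcal F_B}L(f)+\epsilon .$$

**Corollary 1.** *Let $\mathcal D$ be arbitrary and $n\ge(B/\epsilon)^C$. Replace each input by $(x,s/\sqrt k)/\sqrt2$, where $s$ consists of $k=\lceil1000\log n\rceil$ fresh random signs. For every $h_2\ge e^{n^2}$, with probability at least $1-\epsilon$, we have $L(f_T)\le L(f)+\epsilon$ for all*

$$f(x)=\sum_ja_j[u_j\cdot x+b_j]_+\quad\text{with}\quad\sum_j|a_j|(\|u_j\|+|b_j|)\le B.$$

Thus a wide enough network learns DNF formulas and noisy parities from polynomially many examples, in polynomially many steps. No polynomial-time algorithm is known for either problem (Appendix A.1).

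## 3 CONCLUSION AND FUTURE WORK

We showed that width can absorb the whole exponential cost of learning two-layer networks. Beyond a threshold width, SGD on a three-layer network competes with all of $\mathcal F_B$, and further width costs no extra samples or steps.

The result concerns widths far beyond those used in experiments, and we did not optimize its exponents. The first layer barely moves, so feature learning takes place in the second. Our proof uses the penalty, momentum close to one, and fresh examples. Whether any of these can be dropped is open.

## A APPENDIX

### A.1 Consequences of the Bound

*Proof of Corollary 1.* Two padded inputs have inner product at most $3/4$ in absolute value, except with probability $2e^{-k/8}\le n^{-100}$. As a function of the padded input, each network in the corollary lies in $\mathcal F_{2B}$. Apply Theorem 1 with $\rho=1/4$ and enlarge $C$. □

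**Examples.** On $\{\pm1\}^d/\sqrt d$, a DNF with $s$ terms is computed with margin one by a two-layer network of norm $O(sd)$, using one unit per term and a constant. A parity is a piecewise linear function of a sum of coordinates, and is computed with norm $O(d^2)$. Multiplying such a network by $\log(1/\epsilon)$ makes its logistic loss at most $\epsilon$. Corollary 1 then gives classification error $O(\epsilon)$ under every input distribution.

**The width is needed.** Label uniform inputs by a parity, and flip each label with probability $1/4$. The logistic loss is minimized by $\log3$ times the parity. A predictor with excess loss $\epsilon$ therefore agrees in sign with the parity on all but an $O(\epsilon)$ fraction of inputs. For a small constant $\epsilon$, flipping one input coordinate at a time then reveals the parity.

Consequently, if Corollary 1 held with $h_2=\exp(n^{o(1)})$, noisy parities could be learned with $\exp(d^{o(1)})$ operations, in the model of arithmetic used to run SGD. This would contradict the subexponential hardness assumption for that problem. The best known running time is $2^{O(d/\log d)}$ (Blum et al., 2003).

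### A.2 Training Settings

For $\nu>0$, put $\Lambda=\nu^{-1/3}$. The parameters $\Theta=(\Lambda U,\theta/\sqrt\Lambda)$ define the same function as $(U,\theta)$. In these parameters, (1) is heavy-ball SGD on $\ell_t+\frac{\lambda\Lambda}2\|\Theta-\Theta_0\|^2$, with momentum $1-\alpha$ and learning rate $\alpha^2/\Lambda$ in every layer. So $\nu$ only sets the relative scale of the layers at initialization.

### A.3 Related Work

Kernel analyses (Daniely, 2017; Jacot et al., 2018) are subject to exponential lower bounds for parities (Kamath et al., 2020). Guarantees for three-layer networks beyond kernels use polynomial width and cover restricted targets, with modified training procedures (Allen-Zhu et al., 2019; Nichani et al., 2023; Ren et al., 2023). Abbe & Sandon (2020) show that SGD can simulate general learning algorithms from a specially built network and initialization. Edelman et al. (2023) develop the view of width as parallel search, for sparse parities and sparse initialization.

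In the mean-field limit, Chizat & Bach (2018; 2020) and, for three layers, Pham & Nguyen (2021) prove global optimality under convergence assumptions. Langevin noise removes such assumptions (Mei et al., 2018), but its general rates are exponentially small in the inverse temperature (Nitanda et al., 2022; Chizat, 2022b). Other quantitative results freeze or slow the directions of the units (Chizat & Bach, 2020; Chizat, 2022a), or create new units (Wei et al., 2019; Rotskoff et al., 2019).

We take our outline from Wei et al. (2019): a tiny mass of useful units grows exponentially unless the network changes. The new steps are that SGD supplies this mass by itself, and that the growth survives sampling noise, discrete steps and the kink of the ReLU. The monotonicity argument in Step 4 below is related to those of Lyu & Li (2020) and McGehee (1974). Zhang & Cutkosky (2024) use momentum with randomly scaled steps to handle nonsmoothness. The penalty in (1) was studied by Hu et al. (2020).

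We do not use the Rademacher bound of Singh et al. (2024). As stated, it vanishes when $V$ is fixed at initialization, although that class can have positive complexity.

### A.4 Auxiliary Lemmas

We work under the hypotheses of Lemma 1. The letters $C,c'$ denote positive absolute constants that do not depend on $c$. We write $X\lesssim Y$ for $X\le C\gamma^{-C}Y$. We choose $c\le1/100$ last, small enough that each of these finitely many hidden factors is at most $n^{1/100}$ for large $n$. In particular, $X\lesssim n^{-1/20}$ implies $X\le n^{-1/25}=o(\gamma)$. For convenience we also draw a batch at time $T$. There are at most $n^{42}$ training examples.

**Bounded features.** By Gaussian concentration and Markov's inequality, except with exponentially small probability over $U_0$,

$$\mathbb E_x\big[(1+\|\phi(x)\|)\mathbf 1\{\|\phi(x)\|>2\}\big]\le e^{-c'n}.$$

Condition $\mathcal D$ on $\|\phi(x)\|\le2$. This changes the law of the training data, and each $\Gamma_t$, by an exponentially small amount. The same holds for the loss of any function bounded by $n^C(1+\|\phi(x)\|)$. We may therefore assume $\|\phi(x)\|\le2$ when analyzing training.

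**Lemma 2.** *With probability $1-O(n^{-2})$, the training inputs are distinct and the following hold.*

*(a) $\phi(x)\cdot\phi(x')\ge\gamma^2$ for all training inputs $x,x'$.*

*(b) Each training input $x'$ has a vector $q(x')$, determined by $x'$ and $U_0$, such that $\|q(x')\|\lesssim1$, $\ \mathbb E_x|q(x')\cdot\phi(x)|\le n^{-2/5}$, and*
$$\big|q(x')\cdot\phi(x)-\mathbf 1\{x=x'\}\big|\le n^{-2/5}\quad\text{for every training input }x.$$

*(c) $\|\theta_0\|^2\le2n$ and $L(f_0)\le2$.*

*(d) For every unit vector in $\mathbb R^{n+1}$, at least $h_2e^{-n^{3/2}}$ of the initial units $(w_j,v_j)$ have direction within $\alpha^3$ of it and squared norm at least $1/h_2$. Here $v_j$ is the $j$th row of $V$.*

*Proof.* It suffices to prove (a) and (b) before the conditioning, with a constant factor to spare. Write the rows of $U_0$ as $\sqrt{2/n}\,u_i$, and let $Z$ be standard normal. Except with probability $n^{-16}$, all pairs of different examples satisfy $|x\cdot x'|\le1-\gamma$.

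(a) The mean of $\phi(x)\cdot\phi(x')$ is the arc-cosine kernel $\int_{-1}^{x\cdot x'}(1-\frac1\pi\arccos s)\,ds$, which is at least $c'\gamma^{3/2}$. Bernstein's inequality bounds all the deviations by $n^{-1/2}\log n$.

(b) Let $\omega=1/\gamma$. Two integrations by parts give

$$m_\omega:=\mathbb E\cos(\omega Z)[Z]_+=-\frac{1+o(1)}{\sqrt{2\pi}\,\omega^2}.$$

Set $q(x')_i=\cos(\omega u_i\cdot x')/(m_\omega\sqrt{2n})$. For $s=x\cdot x'$, conditioning on $u_i\cdot x$ gives

$$\mathbb E\,q(x')\cdot\phi(x)=m_\omega^{-1}e^{-\omega^2(1-s^2)/2}\;\mathbb E\cos(\omega sZ)[Z]_+ .$$

This equals $1$ when $s=1$. It has absolute value at most $C\omega^2e^{-1/(2\gamma)}$ when $|s|\le1-\gamma$. The deviation is an average of independent subgaussian variables, and is at most $C\omega^2n^{-1/2}\log n$ except with probability $n^{-100}$. This proves the pointwise claim with error $n^{-2/5}/4$.

By Markov's inequality and a union bound, with probability $1-O(n^{-2})$ every training input $x'$ has this small error against all but a $1/n$ fraction of the population. That fraction contributes $O(\omega^2n^{-1/2})$ to the expectation on $\{\|\phi(x)\|\le2\}$, which proves the remaining claim.

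(c) This follows from chi-square concentration and $\mathbb Ef_0(x)^2\le C/h_2$.

(d) The directions are uniform on the sphere and independent of the norms. A given unit lies in a given cap of radius $\alpha^3/2$, and has the required norm, with probability at least $\frac12(\alpha^3/6)^{n+1}\ge2e^{-n^{3/2}}$. Apply a Chernoff bound and a union bound over an $\alpha^3/2$-net, using $h_2\ge e^{n^2}$. □

We control the kink of the ReLU with two elementary inequalities. For real sequences $z_t,y_t$ and gates $s_t=\mathbf 1\{z_t>0\}$,

$$\big|[z_t]_+-[z_{t-1}]_+-s_t(z_t-z_{t-1})\big|\le(s_t-s_{t-1})(z_t-z_{t-1}),\tag{2}$$

$$\sum_{t=a}^b(s_t-s_{t-1})y_t\le|y_a|+|y_b|+\sum_{t=a}^{b-1}|y_{t+1}-y_t|.\tag{3}$$

The first is checked by cases, and the second is summation by parts. Together they bound the total linearization error by the total *acceleration*, which momentum makes small.

Put $\nabla_t=\nabla_\theta\ell_t+\lambda(\theta_t-\theta_0)$, and let $\bar\nabla_t$ be its mean over batch $t$. With $p_t=(\theta_{t+1}-\theta_t)/\alpha$, the update reads

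$$p_t=(1-\alpha)p_{t-1}-\alpha\nabla_t.\tag{4}$$

Define $\phi_t(x)=[U_tx]_+$, $M=20n^{3/2}$ and

$$F_t=L(f_t)+\tfrac\lambda2\|\theta_t-\theta_0\|^2,\qquad\mathcal E_t=F_t+\tfrac12\|p_t\|^2 .$$

**Lemma 3.** *With probability $1-O(n^{-2})$, for all $s\le t\le T$ we have $\|\theta_t\|,\|\nabla_t\|\le M$, $\ \|U_t-U_0\|\le\alpha^3$, and*

$$\mathcal E_t+\alpha\sum_{i=s}^{t-1}\|p_i\|^2\le\mathcal E_s+n^{-6}\le3.\tag{5}$$

*Proof.* Assume Lemma 2(c), and stop at the first time that $\|\theta_t-\theta_0\|^2>10/\lambda$. We first check the norm bounds by induction, up to and including that time.

The matrix $U_t-U_0$ solves a linear recurrence with characteristic polynomial $z^2-(2-\alpha-\alpha^2\lambda)z+1-\alpha$. Both roots lie in the unit disc, so the impulse response at lag $t$ is at most $t+1$. The forcing has norm at most $\alpha^2\nu M^2$. Hence $\|U_t-U_0\|\le\alpha^2\nu M^2T^2\le\alpha^3$.

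It follows that $\|\phi_t(x)-\phi(x)\|\le\alpha^3$. Also $\|\theta_t\|\le4n^{3/2}$, so $\|\nabla_t\|\le M$. By (4), $\|p_t\|\le M$ and $\|p_t-p_{t-1}\|\le2\alpha M$.

Fix $x$, and apply (2) to each second-layer unit $j$, with gates $s_{j,t}$. This gives

$$\big|f_t(x)-f_{t-1}(x)-\alpha\nabla_\theta f_t(x)\cdot p_{t-1}\big|\le C\alpha^2M^2+\sum_j(s_{j,t}-s_{j,t-1})\,y_{j,t},$$

where $y_{j,t}=|w_{j,t-1}|\,(v_{j,t}-v_{j,t-1})\cdot\phi(x)$. By Cauchy–Schwarz,

$$\sum_j|y_{j,t}|\le C\alpha M^2,\qquad\sum_j|y_{j,t+1}-y_{j,t}|\le C\alpha^2M^2.$$

By (3), the linearization errors over any time interval sum to at most $C\alpha^2M^2T$. Convexity of $\ell$ and of the penalty, together with $|\ell'|\le1$, now gives

$$F_t-F_s\le\alpha\sum_{i=s+1}^t\bar\nabla_i\cdot p_{i-1}+C\alpha^2M^2T .$$

By Azuma's inequality, replacing $\bar\nabla_i$ with $\nabla_i$ costs at most $C\alpha M^2\sqrt T\log n$, for all $s,t$, with probability $1-O(n^{-2})$. From (4),

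$$\alpha\nabla_i\cdot p_{i-1}=\tfrac12\big(\|p_{i-1}\|^2-\|p_i\|^2+\|p_i-p_{i-1}\|^2\big)-\alpha\|p_{i-1}\|^2 .$$

Summing proves the first inequality in (5), since the errors total $O(n^{-6.5}\log n)$. The second follows from $\mathcal E_0\le2+o(1)$. In particular $\|\theta_t-\theta_0\|^2\le6/\lambda$, so the process is never stopped. □

### A.5 Proof for Lemma 1

Fix a window, starting at time $t_0$. We show that the following event has probability at most $\exp(-n^{c'})$: the conclusions of Lemmas 2 and 3 hold, the window is quiet, and $\Gamma_{t_0}\ge\gamma$. This suffices, by a union bound over windows, because in a quiet window

$$\sum_t\sup_{x,y}|R_{t+1}-R_t|\le\sum_t\sup_x|f_{t+1}-f_t|\le CMn^{-3}+CKM^2\alpha^3\le1/n.\tag{6}$$

Consider one second-layer unit $(w,v)$, with initial value $(w^{\rm in},v^{\rm in})$. Let $\xi_t$ be the average of $R_t\,\mathbf 1\{v_t\cdot\phi_t>0\}\,\phi_t$ over batch $t$, and let $\bar\xi_t$ be its population mean. Both have norm at most $3$. The unit moves by $v_{t+1}=v_t+\alpha P_t$ and $w_{t+1}=w_t+\alpha Q_t$, where

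$$\begin{aligned}
P_t&=(1-\alpha)P_{t-1}+\alpha\Phi_t,&\Phi_t&=w_t\xi_t-\lambda(v_t-v^{\rm in}),\\
Q_t&=(1-\alpha)Q_{t-1}+\alpha\Psi_t,&\Psi_t&=\xi_t\cdot v_t-\lambda(w_t-w^{\rm in}).
\end{aligned}\tag{7}$$

Given the residuals and features, these equations are invariant under positive scaling of the unit and under $(w,R)\mapsto(-w,-R)$. We may therefore assume that a unit vector $v^*$, chosen from the state at time $t_0$, satisfies $\mathbb E R_{t_0}[v^*\cdot\phi]_+\ge\gamma$.

**Step 1: some units wake up in direction $v^*$.** Let $I$ be the set of examples in batch $t_0$ with $R_{t_0}>0$. Let $I'$ be the set of all examples in the next $N-1$ batches. Put

$$m=\frac1N\sum_{I}R_{t_0}\,\phi(x).$$

Since $\mathbb E[R_{t_0}]_+\ge\gamma/2$, the batch average of $[R_{t_0}]_+$ is at least $\gamma/4$, except with probability $e^{-c'\gamma^2N}$. By Lemma 2(a), every training input then satisfies $\gamma^3/4\le m\cdot\phi(x)\le4$. Define

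$$\vartheta=\alpha^2N,\qquad r=\frac{\gamma^3\vartheta}{16},\qquad\zeta=6\vartheta\Big(\sum_Iq(x)-\sum_{I'}q(x)\Big).$$

There are at most $N^2$ terms in $\zeta$, so $\|\zeta\|\le nr$. By Lemma 2(b), $\zeta\cdot\phi(x)$ equals $6\vartheta$ on $I$, equals $-6\vartheta$ on $I'$, and equals $0$ on all other training inputs, each up to an error $\lesssim n^{-1/5}r$. Also $\mathbb E|\zeta\cdot\phi|\lesssim n^{-1/5}r$.

Let $J$ be the set of units that Lemma 2(d) provides for the direction of

$$(1,\ rv^*-\vartheta m+\zeta).$$

Lemma 2(d) holds for all directions at once, so this direction may depend on the trajectory. The set $J$ is determined before batch $t_0+N$ is drawn.

Fix a unit in $J$, scale it so that $w^{\rm in}=1$, and write $b_t=v_t-\zeta$. Initially $b^{\rm in}=rv^*-\vartheta m+O(\alpha^3)$. On every training input,

$$-5\vartheta\le(rv^*-\vartheta m)\cdot\phi(x)\le-2r .$$

The unit is therefore inactive on every example before time $t_0$. By induction in (7), it has not moved. In batch $t_0$ it is active exactly on $I$, so

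$$P_{t_0}=\alpha m+O(\alpha^4),\qquad0\le Q_{t_0}\le C\alpha\vartheta.$$

During the next $N-1$ batches, induction shows that it is inactive and coasts. Indeed, while it is inactive, (7) gives $P_t=\alpha m+O(\alpha^2N)$ and $Q_{t_0}/2\le Q_t\le Q_{t_0}$. Thus $b_t$ stays within $O(\alpha^3N^2)$ of the segment from $rv^*-\vartheta m$ to $rv^*$. There $b_t\cdot\phi\le3r$ on training inputs, and the term $\zeta$ keeps the unit inactive on $I'$.

From now on, index time by $i=t-t_0-N$. We have shown that

$$\|b_0-rv^*\|\le C\alpha^3N^2,\qquad\|P_{-1}\|\le C\alpha,\qquad0\le Q_{-1}\le r,\qquad0\le w_0-1\le r.\tag{8}$$

Define

$$r_i=\|b_i\|,\quad\hat b_i=\frac{b_i}{r_i},\quad\Delta_i=\hat b_i-\hat b_{i-1},\quad z_i(x)=\frac{v_i\cdot\phi_i(x)}{r_i},\quad\chi_i=\mathbb E\,R_i[z_i]_+ ,$$

with an arbitrary convention if $b_i=0$. By (6) and (8), $\chi_0\ge0.9\gamma$.

**Step 2: sampling noise.** Call a unit of $J$ *typical* if, for all $k\ge0$ in the rest of the window,

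$$\|\xi_k-\bar\xi_k\|\le\frac\gamma{10},\qquad\Big|\sum_{i=1}^k(\xi_i-\bar\xi_i)\cdot\Delta_i\;\mathbf 1\Big\{\sum_{l=1}^i\|\Delta_l\|^2\le n^{-1/40}\Big\}\Big|\le\frac\gamma{10}.\tag{9}$$

In this definition, stop if $\|U_t-U_0\|$ ever exceeds $\alpha^3$.

Condition on everything before $i=0$. Each $\Delta_i$ is determined before batch $i$ is drawn. Hoeffding's inequality in Euclidean space and Azuma's inequality therefore bound the failure probability of (9) by

$$2Ke^{-c'\gamma^2N}+2e^{-c'\gamma^2n^{1/40}}.$$

By Markov's inequality, at least half of $J$ is typical, except with probability $\exp(-n^{c'})$.

The rest of the argument is deterministic. We prove that a typical unit has $\chi_i\ge0.7\gamma$ until the window ends. Assume that this holds for $i\le k$.

**Step 3: the unit grows.** Define

$$\bar w_{-1}=0,\qquad\bar w_i=(1-\alpha)\bar w_{i-1}+\alpha w_i,\qquad\bar r_i=r_0+\alpha\sum_{0\le l<i}\bar w_l.$$

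We claim that for $0\le i\le k+1$,

$$\begin{gathered}
0\le Q_{i-1}\le C\bar r_i,\qquad\|P_{i-1}\|\le4\bar w_{i-1}+C\alpha,\\
r_i-r_{i-1}\ge\alpha\big(\gamma\bar w_{i-1}/4-C\alpha\big),\qquad\max(r_0/2,\ \gamma\bar r_i/8)\le r_i\le C\bar r_i .
\end{gathered}\tag{10}$$

The case $i=0$ follows from (8). Suppose (10) holds up to some $i\le k$. We have $\bar\xi_i\cdot v_i=r_i\chi_i$ and $|\xi_i\cdot\zeta|,|\bar\xi_i\cdot\zeta|\lesssim n^{-1/5}r_i$. Hence (9) gives

$$\xi_i\cdot\hat b_i\ge\gamma/2,\qquad\gamma r_i/3\le\xi_i\cdot v_i\le4r_i .$$

So far $w$ and $\bar r$ are nondecreasing, and $\alpha K=n^2$. Thus $\|v_i-v^{\rm in}\|\le Cn^2w_i$ and $0\le w_i-1\le Cn^2\bar r_i$. Since $\lambda=n^{-3}$, the penalty is negligible, and

$$\|\Phi_i\|\le4w_i,\qquad\Phi_i\cdot\hat b_i\ge\gamma w_i/4,\qquad\gamma r_i/4\le\Psi_i\le4r_i.\tag{11}$$

This gives the bounds on $P_i$ and $Q_i$. By convexity of the norm,

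$$r_{i+1}-r_i\ge\hat b_i\cdot(b_{i+1}-b_i)\ge(1-\alpha)(r_i-r_{i-1})+\alpha^2\gamma w_i/4,$$

which gives the third bound in (10).

For the last bound, note that $\bar w_l\ge\frac12\min(\alpha(l+1),1)$. So $r_{l+1}-r_l\ge\alpha\gamma\bar w_l/8$ for all $l\ge k_0:=\lceil C/\gamma\rceil$. The earlier steps fall short of this by at most $C\alpha^2k_0=o(r_0)$ in total. This proves the lower bound on $r_{i+1}$, and summing the bounds on $P$ proves the upper bound. Thus (10) holds, and $r_i$ is nondecreasing from $k_0$ on.

By (10), $w_i+\bar r_i$ grows by a factor of at most $1+C\alpha$ per step. By (7) and (11), whenever the indices are in range,

$$w_{i+2/\alpha}\ge w_i+c'\gamma^2\bar r_i,\qquad\bar r_{i+2/\alpha}\ge\bar r_i+c'w_i.\tag{12}$$

For $i\ge2/\alpha$, it follows that $w_i\lesssim r_i\lesssim w_i$. For $i\le2/\alpha$, we have $w_i\le C$, $\ \bar w_i\le C\alpha(i+1)$ and $\alpha^2(N+i^2)\lesssim r_i$. Put $\tau_i=(N+i^2)^{-1/2}+\alpha$. In both ranges,

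$$\frac{\alpha^2w_i}{r_i}\lesssim\tau_i^2,\qquad\|\Delta_i\|+\Big|\frac{r_i}{r_{i-1}}-1\Big|\lesssim\tau_i,\qquad\sum_{i\le K}\tau_i^2\le Cn^{-1/20}.\tag{13}$$

In particular, all the indicators in (9) equal one so far.

**Step 4: the unit keeps its correlation.** Let $\Pi_i$ be the projection orthogonal to $\hat b_i$, and put $e_i=\Pi_i\Delta_i$. Apply $\Pi_i$ to the identity $b_{i+1}-b_i=(1-\alpha)(b_i-b_{i-1})+\alpha^2\Phi_i$. This gives

$$r_{i+1}\Pi_i\Delta_{i+1}=(1-\alpha)r_{i-1}e_i+\alpha^2\Pi_i\Phi_i.\tag{14}$$

The components of $\Delta_i$ and $\Delta_{i+1}$ along $\hat b_i$ have sizes $\|\Delta_i\|^2/2$ and $\|\Delta_{i+1}\|^2/2$. So (13) and (14) imply

$$\|\Delta_i-e_i\|+\|\Delta_{i+1}-\Delta_i\|\lesssim\tau_i^2.\tag{15}$$

Both $\|\Pi_i\Delta_{i+1}\|$ and $\|e_{i+1}\|$ equal the sine of the angle between $\hat b_i$ and $\hat b_{i+1}$. Define

$$Y_i=\frac{r_{i-1}\|e_i\|^2}{\alpha^2w_i}\ge0.$$

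Take squared norms in (14) and divide by $\alpha^2r_{i-1}w_i$. For $k_0<i\le k$, monotonicity of $r$ and $w$ gives

$$Y_{i+1}\le Y_i+2(1-\alpha)\frac{\Phi_i\cdot e_i}{w_i}+\frac{16\alpha^2w_i}{r_{i-1}}.$$

By (10), $Y_{k_0+1}\lesssim1/N$. The terms $\Phi_i\cdot e_i/w_i$ with $i\le k_0$ have total absolute value $\lesssim N^{-1/2}$. Telescoping and using (13), we obtain

$$\sum_{i=1}^k\frac{\Phi_i\cdot e_i}{w_i}\ge-o(\gamma).$$

Since $b_i\cdot e_i=0$, we have $\Phi_i\cdot e_i/w_i=\xi_i\cdot e_i+\lambda b^{\rm in}\cdot e_i/w_i$. The last terms total at most $C\vartheta K=o(\gamma)$ in absolute value. With (9) and (15), this yields

$$\sum_{i=1}^k\bar\xi_i\cdot\Delta_i\ge-\gamma/10-o(\gamma).\tag{16}$$

It remains to compare this sum with $\chi_k-\chi_0$. Write $z_i-z_{i-1}=\Delta_i\cdot\phi+\delta_i$, where

$$|\delta_i|\le|\zeta\cdot\phi|\,\Big|\frac1{r_i}-\frac1{r_{i-1}}\Big|+Cn\alpha^3.$$

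The total variation of $1/r_i$ is at most $C/r_0$. Hence $\sum_i\mathbb E|\delta_i|\lesssim n^{-1/5}$. Let $s_i=\mathbf 1\{z_i>0\}$. By (2),

$$\big|[z_i]_+-[z_{i-1}]_+-s_i\,\Delta_i\cdot\phi\big|\le(s_i-s_{i-1})\,\Delta_i\cdot\phi+2|\delta_i| .$$

By (3), (13) and (15), the sum over $i$ of the right side has expectation $\lesssim n^{-1/20}$. The changes in $R_i$ contribute $O(1/n)$, by (6) and $\mathbb E|z_i|\le C$. Finally, $\mathbb E[R_is_i\phi]=\bar\xi_i+O(\alpha^3)$. Therefore, by (16),

$$\chi_k\ge\chi_0+\sum_{i=1}^k\bar\xi_i\cdot\Delta_i-o(\gamma)\ge0.75\gamma .$$

The same bounds on a single step give $|\chi_{k+1}-\chi_k|=o(\gamma)$. Hence $\chi_{k+1}\ge0.7\gamma$, which completes the induction.

**Step 5: contradiction.** The estimates now hold until the end of the window. By (12), $w_i+\bar r_i$ grows by a factor of at least $1+c'\gamma^2$ every $2/\alpha$ steps. Also $\bar r_i\lesssim w_i$. So each typical unit multiplies its output weight by at least $\exp(c'\gamma^2n^2)$.

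Undo the scaling. Each unit of $J$ started with squared output weight at least $1/(2h_2)$, and at least $\frac12h_2e^{-n^{3/2}}$ of them are typical. At the end of the window,

$$\|\theta\|^2\ge\tfrac14\exp\big(2c'\gamma^2n^2-n^{3/2}\big)>M^2 .$$

This contradicts Lemma 3 and proves the lemma. □

### A.6 Proof of Theorem 1

Choose the constant in the theorem large enough that $n\ge n_0$ and $\gamma\le\min(\rho,\epsilon^2/(100B))$. Then Lemmas 1–3 apply.

**A comparator on the initial features.** Choose $f^*=\sum_ja_j[g_j]_+$ with $\|g_j\|_{\mathcal H}=1$ and $\sum_j|a_j|\le B$, whose loss is within $\epsilon/4$ of the infimum. Let $A_j$ represent $g_j$, with $\mathbb EA_j^2=1$. Using the vectors $u_i$ from Lemma 2, put

$$\tilde v_j=\big(A_j(u_i)/\sqrt n\big)_{i\le n},\qquad\tilde f=\sum_ja_j[\tilde v_j\cdot\phi]_+,\qquad\tilde B=\sum_j|a_j|\,\|\tilde v_j\|.$$

Then $\mathbb E\tilde B\le B$. Also $\tilde v_j\cdot\phi(x)$ is an average of $n$ independent terms with mean $g_j(x)$. Split each term according to whether $u_i\cdot x\le\log n$. The first part has variance at most $2\log^2n$. By Cauchy–Schwarz, the second has mean absolute value at most $1/n$. Thus

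$$\mathbb E|\tilde v_j\cdot\phi(x)-g_j(x)|\le Cn^{-1/2}\log n.$$

By Markov's inequality, with probability at least $1-\epsilon/2$,

$$\tilde B\le4B/\epsilon,\qquad L(\tilde f)\le L(f^*)+\epsilon/4.\tag{17}$$

**A quiet window exists.** By (5), one of the $n^9$ windows has $\alpha\sum_t\|p_t\|^2\le3n^{-9}$. By Cauchy–Schwarz, its path length is at most $(3n^{-9}\alpha K)^{1/2}\le n^{-3}$. It is therefore quiet, and Lemma 1 gives $\Gamma_t\le2\gamma$ throughout it.

**The loss is small in that window.** By convexity of $\ell$,

$$L(f_t)\le L(\tilde f)+\mathbb ER_t\tilde f-\mathbb ER_tf_t\le L(\tilde f)+2\gamma\tilde B-\mathbb ER_tf_t .$$

The network is homogeneous of degree two in $\theta$, so

$$\bar\nabla_t\cdot\theta_t=-2\,\mathbb ER_tf_t+\lambda\|\theta_t-\theta_0\|^2+\lambda\theta_0\cdot(\theta_t-\theta_0).$$

The last term is $O(1/n)$, by Lemma 2(c) and (5). Combining the two displays,

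$$F_t\le L(\tilde f)+2\gamma\tilde B+\tfrac12\bar\nabla_t\cdot\theta_t+C/n.\tag{18}$$

We average (18) over the window. By (4),

$$\alpha\sum_t\nabla_t\cdot\theta_t=-\sum_t(p_t-p_{t-1})\cdot\theta_t-\alpha\sum_tp_{t-1}\cdot\theta_t .$$

The first sum on the right is $O(M)$, by summation by parts, $\|p_t\|\le\sqrt6$ and (5). The second term is $O(M)$ because the window is quiet. So the average of $\nabla_t\cdot\theta_t$ is $O(M/(\alpha K))=O(n^{-1/2})$.

Apply Azuma's inequality, stopped as in Lemma 3, to all windows. With probability $1-O(n^{-2})$, replacing $\nabla_t$ by $\bar\nabla_t$ changes each window average by at most $CM^2K^{-1/2}\log n\le1/n$. The average of $\|p_t\|^2$ over our window is at most $3n^{-11}$. Hence some time $t$ in the window satisfies

$$\mathcal E_t\le L(\tilde f)+2\gamma\tilde B+Cn^{-1/2}.$$

**The last iterate.** By (5) and (17),

$$L(f_T)\le\mathcal E_T\le\mathcal E_t+n^{-6}\le\inf_{f\in\mathcal F_B}L(f)+\frac\epsilon2+\frac{8\gamma B}\epsilon+Cn^{-1/2}\le\inf_{f\in\mathcal F_B}L(f)+\epsilon .$$

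The term $Cn^{-1/2}$ also absorbs the exponentially small cost of undoing the conditioning in Appendix A.4. The total failure probability is at most $\epsilon/2+O(1/n)\le\epsilon$. □
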